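# Clustering with Limited Independence by Nested Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hopcroft, Kannan and Mitra showed that samples from a mixture of $k$ separated distributions can be classified exactly even when the coordinates of a sample are dependent. Their proof goes through a spectral norm bound for random matrices with independent columns, a low-rank approximation, a greedy choice of centers and a clean-up phase.

We give a short, self-contained proof that uses no random matrix theory and no singular vectors. The algorithm repeatedly projects a fresh batch of samples onto the span of the previous batch, which is twice as large. The analysis rests on the theorem of Pythagoras and the inequalities of Markov and Chebyshev. The algorithm is deterministic, does not need to know $k$, and works under a smaller separation than the original.

## 1 Introduction

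Many data sets describe $m$ objects by $n$ numerical features each: documents by their word counts, for instance, or customers by their purchases. A standard model says that every object has one of $k$ hidden types and is drawn from a distribution that depends only on its type. The basic question is this:

*How far apart must the centers of the distributions be for an efficient algorithm to recover the type of every object?*

When all entries of the data matrix are independent, spectral methods give good answers [11, 16]. Dasgupta, Hopcroft, Kannan and Mitra [4] treated **limited independence**, where the objects are independent but the features of an object need not be. To include discrete distributions, they assumed concentration only along *balanced* directions, those spread over many coordinates. The core of their proof bounds the spectral norm of the noise matrix by Rudelson's method [14]. They then show that the best rank-$k$ approximation of the data is close to its expectation, choose $k$ centers greedily, and compare held-out samples along balanced versions of the lines joining these centers.

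The shortest proof we can assemble from the literature keeps this outline and takes the norm bound from a matrix concentration inequality [1, 13, 15]. This moves the difficulty into the Golden–Thompson inequality or Lieb's concavity theorem, and the remaining steps are still needed. We replace the outline with two observations.

First, *halving the dimension is cheap*. Take $d/2$ samples in a $d$-dimensional space, with variance at most $\sigma^2$ in every direction within each type. A type of weight $w$ contributes about $wd/2$ of them. Their average lies in the span of the samples, and its expected squared distance from the center is $O(\sigma^2/w)$. Projecting onto the span therefore halves the dimension while moving the center very little. When we repeat this with fresh samples, the successive displacements are orthogonal. In dimension $O(1/w)$, a single projected sample is already a good estimate of its center.

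Second, *we never need to know which estimates are good*. A balanced direction that is independent of two samples of the same type is very unlikely to separate them. So we try the directions given by all pairs of estimates, and put two samples together unless one of these directions separates them. There are no centers to select and no preliminary clustering to repair.

## 2 Model and Result

We use the model of [4]. The distributions $P_1,\dots,P_k$ on $\mathbb R^n$ have centers $\mu_1,\dots,\mu_k$ and weights $w_r=\Omega(1/k)$ summing to 1. Write $w=\min_r w_r$. The samples $A_1,\dots,A_m$ are independent. Each has *type* $r$ with probability $w_r$ and is then drawn from $P_r$. We assume $k\ge2$, since otherwise there is nothing to classify, so $w\le 1/2$. As in [4], we take $m\ge n$; Remark 2 covers $m<n$.

The Euclidean norm is $\|\cdot\|$, and the *balance* of a nonzero vector is $\eta(v)=\|v\|/\|v\|_\infty$. Given $\eta^*\in[1,\sqrt n]$, put
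$$U=\{v\in\mathbb R^n:\ \|v\|=1,\ \eta(v)\ge\eta^*\},\qquad \theta=\sigma\sqrt{\log m}.$$
The set $U$ is compact and contains every vector with entries $\pm1/\sqrt n$.

**Mixture Model.** For every $r$, a sample $X$ from $P_r$ satisfies the following.

1. $\mathbf E\,(v\cdot(X-\mu_r))^2\le\sigma^2$ for every unit vector $v$.
2. $\mathbf{Pr}\big(|v\cdot(X-\mu_r)|\ge\theta\big)\le 1/poly(m,n)$ for every fixed $v\in U$.

In [4], $poly(m,n)$ is an unspecified, suitably large polynomial. For us $m^4$ is large enough.

**Separation Condition.** For all $r\ne s$, the assumptions in [4] are that $\eta(\mu_r-\mu_s)\ge\min(2\eta^*,\sqrt n)$ and that, for a large enough constant $c$,
$$\|\mu_r-\mu_s\|\ge 40c\,\sigma k\sqrt{\frac{\log k}{w}}\left(\sqrt{\log m}+\sqrt{\frac nm\log n\log m}+1\right).\tag{1}$$
We need only that, for a large enough absolute constant $C$,
$$\eta(\mu_r-\mu_s)\ge\eta^*\qquad\text{and}\qquad\|\mu_r-\mu_s\|\ge C\sigma\sqrt{\frac{\log(1/w)\,\log m}{w}}.\tag{2}$$
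Since $\log(1/w)=O(\log k)$, the assumptions of [4] imply (2). The first term of (1) alone suffices, with a factor $k$ to spare.

### 2.1 Result

**Theorem 1.** *Suppose the mixture satisfies conditions 1 and 2 and the separation condition (2). There is a deterministic polynomial-time algorithm that, given the $m$ samples, $\sigma$ and $\eta^*$, partitions the samples exactly by type with probability at least $1-2/m$.*

The main theorem of [4] gives exact classification under their separation condition, by a randomized algorithm that is also told $k$. It succeeds with probability $1-k/m-1/n^2$ over the input and $1-1/(4k)$ over its random bits. Theorem 1 therefore contains it. We measure time in arithmetic operations.

**Relation to previous work.** Mitra [12] simplified the clean-up phase for mixtures with independent Bernoulli coordinates. His proof still uses a spectral norm bound and the rank-$k$ approximation, together with an approximation algorithm for $k$-means.

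The idea of first finding a list that contains an estimate of every center comes from list-decodable mean estimation [3], and clustering from such a list is developed in [7, 5, 6]. Those algorithms tolerate adversarial outliers, and their estimation error does not grow with $m$. They rely on convex programming or spectral filtering.

Recursive halving of the dimension, with errors adding in orthogonal subspaces, was used for robust mean estimation by Lai, Rao and Vempala [10], who choose each subspace by principal component analysis. Projection onto the span of a random sample appears in [8, 2], and the estimation of a cluster center by the average of a subsample appears in [9]. From [4] we keep the use of held-out samples and the idea of balancing a direction by clipping its large coordinates. We have not found the nested spans of Section 5 in earlier work.

## 3 Algorithm

The subroutine **Halve** turns a group of samples into a list of *candidates* for the centers. We write $\pi_t$ for the orthogonal projection onto $V_t$.

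**Algorithm 1: Halve$(G)$**, for a group $G$ of $2^{T+1}-1$ samples

1. Split $G$, in the order given, into batches $B_T,\dots,B_0$ with $|B_t|=2^t$. Set $V_{T+1}=\mathbb R^n$.
2. For $t=T,\dots,0$, output the candidates $\pi_{t+1}X$ for $X\in B_t$, and let $V_t$ be their span.

The main algorithm runs **Halve** on $L$ disjoint groups and turns the candidates into *tests*, which are vectors in $U$. For $x\in\mathbb R^n$, let $v(x)$ be a vector $v\in U$ that maximizes $v\cdot x$. Fact 5 in the appendix gives a formula for it.

When $m$ is very small, a group may miss a type altogether. For this case we add a fixed list $H$ of fewer than $2n$ vectors of $U$, such that every $x\in\mathbb R^n$ has $|h\cdot x|\ge\|x\|/\sqrt n$ for some $h\in H$. Rows of a Hadamard matrix will do (Fact 6).

**Algorithm 2: Cluster$(A_1,\dots,A_m;\ \sigma,\eta^*)$**

1. Let $L=\lceil3\log_2m\rceil+2$, and let $T$ be the largest integer with $2^{T+1}L\le m$. The *groups* are the first $L$ blocks of $2^{T+1}-1$ consecutive samples. If $T<0$ there are no groups.
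2. For each group $G$ and each ordered pair $y,y'$ of candidates from **Halve**$(G)$, form the test $v(y-y')$. It is *admissible* for every sample outside $G$. The vectors of $H$ are tests admissible for all samples.
3. Join $i$ and $j$ unless some test $v$ admissible for both has $|v\cdot(A_i-A_j)|\ge2\theta$. Output the connected components.

The algorithm needs only Gram–Schmidt orthogonalization, sorting and inner products, so it runs in polynomial time.

## 4 Proofs for Exact Classification

Lemma 2 says that a group is likely to produce a candidate near any given center. Lemma 3 says that two such candidates give a test along which the two centers stay far apart. Theorem 1 then follows from two union bounds.

**Lemma 2.** *Suppose $mw\ge512L$, and put $\rho=12\sigma\sqrt{L/w}$. For each group and each $r$, with probability at least $3/4$ the group produces a candidate within distance $\rho$ of $\mu_r$.*

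*Proof.* We apply Theorem 4, which is proved in Section 5. The choice of $T$ gives $2^T>m/(4L)$. Hence $2^Tw>128$ and $2n/2^T<8L$. Also $4T\le2L$, and $256\le8L$ because $m\ge1024$. So the bound of Theorem 4 is at most $8\sigma^2\cdot18L/w=\rho^2$. □

**Lemma 3.** *If $\eta(\delta)\ge\eta^*$, then $v(x)\cdot\delta\ge\|\delta\|-2\|x-\delta\|$ for every $x$.*

*Proof.* The vector $u=\delta/\|\delta\|$ lies in $U$. With $\varepsilon=\|x-\delta\|$,
$$v(x)\cdot\delta\ \ge\ v(x)\cdot x-\varepsilon\ \ge\ u\cdot x-\varepsilon\ \ge\ \|\delta\|-2\varepsilon.\qquad\square$$

*Proof of Theorem 1.* We may assume $m\ge3$. Consider two events.

**(a)** Every sample $A_i$, of type $r$ say, has $|v\cdot(A_i-\mu_r)|<\theta$ for every test $v$ admissible for it.

**(b)** For every two samples of different types $r$ and $s$, some test $v$ admissible for both has $|v\cdot(\mu_r-\mu_s)|\ge4\theta$.

Suppose both hold. Two samples of the same type then differ by less than $2\theta$ along every test admissible for both. Two samples of different types differ by more than $2\theta$ along some such test. The output is thus exactly the partition by type. We show that each event fails with probability at most $1/m$.

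*Event (a).* There are at most $L(m/L)^2+2n\le m^2$ tests. A test admissible for $A_i$ lies in $U$ and is independent of $A_i$ and its type. By condition 2, the event fails with probability at most $m\cdot m^2\cdot m^{-4}=1/m$.

*Event (b), when $mw\ge512L$.* Since $L=O(\log m)$, condition (2) gives $\|\mu_r-\mu_s\|\ge52\sigma\sqrt{L/w}\ge4\rho+4\theta$ for all $r\neq s$. Fix $i$ and $j$, and condition on their types being $r\ne s$. At least $L-2$ groups contain neither sample, and the conditioning does not affect these groups. By Lemma 2, each of them independently has probability at least $1/2$ of producing candidates $y$ and $y'$ within $\rho$ of $\mu_r$ and $\mu_s$ respectively. If one of them does, Lemma 3 gives
$$v(y-y')\cdot(\mu_r-\mu_s)\ \ge\ \|\mu_r-\mu_s\|-4\rho\ \ge\ 4\theta.$$
So the pair $i,j$ violates (b) with probability at most $2^{-(L-2)}\le m^{-3}$. There are fewer than $m^2$ pairs.

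*Event (b), when $mw<512L$.* Since $L=O(\sqrt m)$, we have $m=O(1/w^2)$, and hence $L=O(\log(1/w))$. Therefore $n\le m<512L/w=O(\log(1/w)/w)$, and (2) gives $\|\mu_r-\mu_s\|\ge4\theta\sqrt n$. The tests in $H$ then guarantee (b). □

**Remark 1.** The factor $\log(1/w)$ in (2) is needed only in the last case. Once $mw\ge512L$, a separation of $52\sigma\sqrt{L/w}=O(\sigma\sqrt{(\log m)/w})$ suffices. The assumption $w=\Omega(1/k)$ serves only to compare (2) with (1).

**Remark 2.** If $m<n$, read condition 2 with $\theta=\sigma\sqrt{\log n}$ and failure probability $n^{-4}$. Three estimates change: there are at most $n^2$ tests, $\rho$ is multiplied by $\sqrt{n/m}$, and the bound on $n$ in the last case is multiplied by $n/m$. Theorem 1 then holds with $\log m$ in (2) replaced by $(n/m)\log n$. That condition follows from the second term of (1).

## 5 A Projection Result

We now analyze **Halve**. Only the variance bound, condition 1, is used.

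**Theorem 4.** *Suppose $2^Tw\ge128$, and run **Halve** on $2^{T+1}-1$ independent samples from the mixture. For each $r$, with probability at least $3/4$, some candidate $y$ satisfies*
$$\|y-\mu_r\|^2\le\frac{8\sigma^2}{w}\left(256+4T+\frac{2n}{2^T}\right).$$

*Proof.* Write $\mu=\mu_r$. Let $\ell$ be the integer with $64\le2^\ell w<128$, so that $0<\ell<T$. Let $N_t$ be the number of samples of type $r$ in $B_t$. It is binomial with mean at least $2^tw$, so Chebyshev's inequality gives $\mathbf{Pr}(N_t<2^{t-1}w)\le4/(2^tw)$. Summing over $t\ge\ell$, we have with probability at least $7/8$ that
$$N_t\ge2^{t-1}w\qquad\text{for all }\ell\le t\le T.$$
Condition on any assignment of types with this property. The samples remain independent.

The space $V_{t+1}$ depends only on batches that precede $B_t$. Its dimension is at most $d_{t+1}$, where $d_{T+1}=n$ and $d_{t+1}=2^{t+1}$ for $t<T$. Let $\bar X$ be the average of $N$ specified samples of type $r$ in $B_t$. It has mean $\mu$, has variance at most $\sigma^2/N$ in every direction, and is independent of $V_{t+1}$. Summing over an orthonormal basis of $V_{t+1}$ gives
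$$\mathbf E\,\|\pi_{t+1}(\bar X-\mu)\|^2\le\sigma^2d_{t+1}/N.\tag{3}$$

Let $X$ be the first sample of type $r$ in $B_\ell$, and let $y=\pi_{\ell+1}X$ be its candidate. The spaces are nested, $\mathbb R^n=V_{T+1}\supseteq V_T\supseteq\dots\supseteq V_{\ell+1}$, so by Pythagoras
$$\|y-\mu\|^2=\|\pi_{\ell+1}(X-\mu)\|^2+\sum_{t=\ell+1}^{T}\|\pi_{t+1}\mu-\pi_t\mu\|^2.\tag{4}$$
By (3) with $N=1$, the first term has expectation at most $\sigma^22^{\ell+1}\le256\sigma^2/w$.

For the other terms, let $\bar X_t$ be the average of all $N_t$ samples of type $r$ in $B_t$. By construction $V_t$ contains $\pi_{t+1}\bar X_t$, while $\pi_t\mu$ is the point of $V_t$ nearest to $\pi_{t+1}\mu$. Hence, by (3),
$$\mathbf E\,\|\pi_{t+1}\mu-\pi_t\mu\|^2\ \le\ \mathbf E\,\|\pi_{t+1}(\mu-\bar X_t)\|^2\ \le\ \frac{\sigma^2d_{t+1}}{2^{t-1}w}.$$
The right side is $4\sigma^2/w$ for $t<T$, and $2n\sigma^2/(2^Tw)$ for $t=T$. So (4) has expectation at most $(\sigma^2/w)(256+4T+2n/2^T)$. By Markov's inequality, it exceeds eight times this bound with probability at most $1/8$. The two failure probabilities add up to at most $1/4$. □

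## 6 Conclusion

Exact classification under limited independence does not require control of the noise in all directions at once. It is enough to control the average noise of a fresh batch inside a subspace that has already been chosen. We do not reprove the spectral norm bound of [4], which remains of interest in its own right.

The halving steps and the repetitions over groups cost a factor of order $\sqrt{\log m}$ in the accuracy of the candidates. It would be interesting to know whether an equally elementary argument works at separation $O\big(\sigma(1/\sqrt w+\sqrt{\log m})\big)$.

## References

[1] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Transactions on Information Theory **48** (2002).

[2] M.-F. Balcan, A. Blum and S. Vempala, *Kernels as features: on kernels, margins, and low-dimensional mappings*, Machine Learning **65** (2006).

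[3] M. Charikar, J. Steinhardt and G. Valiant, *Learning from untrusted data*, STOC 2017.

[4] A. Dasgupta, J. Hopcroft, R. Kannan and P. Mitra, *Spectral clustering with limited independence*, Technical Report YALEU/DCS/TR-1340 (2005, updated 2006); SODA 2007, 1036–1045.

[5] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li and K. Tian, *Clustering mixture models in almost-linear time via list-decodable mean estimation*, arXiv:2106.08537.

[6] I. Diakonikolas, D. M. Kane, J. C. H. Lee and T. Pittas, *Clustering mixtures of bounded covariance distributions under optimal separation*, arXiv:2312.11769.

[7] I. Diakonikolas, D. M. Kane and A. Stewart, *List-decodable robust mean estimation and learning mixtures of spherical Gaussians*, arXiv:1711.07211.

[8] A. Frieze, R. Kannan and S. Vempala, *Fast Monte-Carlo algorithms for finding low-rank approximations*, Journal of the ACM **51** (2004).

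[9] M. Inaba, N. Katoh and H. Imai, *Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering*, Symposium on Computational Geometry, 1994.

[10] K. A. Lai, A. B. Rao and S. Vempala, *Agnostic estimation of mean and covariance*, FOCS 2016.

[11] F. McSherry, *Spectral partitioning of random graphs*, FOCS 2001, 529–537.

[12] P. Mitra, *A simple algorithm for clustering discrete distributions*, arXiv:2604.23512.

[13] R. I. Oliveira, *Sums of random Hermitian matrices and an inequality by Rudelson*, Electronic Communications in Probability **15** (2010).

[14] M. Rudelson, *Random vectors in the isotropic position*, Journal of Functional Analysis **164** (1999), 60–72.

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics **12** (2012).

[16] V. Vu, *A simple SVD algorithm for finding hidden partitions*, arXiv:1404.3918.

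## Appendix

### Linear Algebra Facts

**Fact 5.** *A maximizer $v(x)$ of $v\cdot x$ over $U$ can be computed in polynomial time.*

*Proof.* Put $b=1/\eta^*$, so that $U$ is the set of unit vectors in the cube $[-b,b]^n$. Let $q$ be the number of nonzero coordinates of $x$.

If $qb^2\ge1$, take $v_j=\operatorname{sign}(x_j)\min(b,\lambda|x_j|)$, with $\lambda>0$ chosen so that $\|v\|=1$. Such a $\lambda$ exists by continuity and is found by sorting the $|x_j|$. Coordinate by coordinate, this $v$ maximizes $\lambda\,v\cdot x-\|v\|^2/2$ over the cube. Hence it maximizes $v\cdot x$ over $U$.

If $qb^2<1$, take $v_j=b\operatorname{sign}(x_j)$ where $x_j\ne0$, and $v_j=\sqrt{(1-qb^2)/(n-q)}$ elsewhere. Then $v\in U$ because $nb^2\ge1$, and $v\cdot x=b\|x\|_1$ is the maximum over the whole cube. □

**Fact 6.** *There is an explicit list $H$ of fewer than $2n$ vectors of $U$ such that $\max_{h\in H}|h\cdot x|\ge\|x\|/\sqrt n$ for every $x\in\mathbb R^n$.*

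*Proof.* Choose $N=2^a$ with $n\le N<2n$. The matrix with entries $(-1)^{\alpha\cdot\beta}$, for $\alpha,\beta\in\{0,1\}^a$, has orthogonal columns. Keep $n$ of its columns, divide by $\sqrt n$, and let $H$ list the $N$ rows. Each row lies in $U$, and $\sum_{h\in H}(h\cdot x)^2=N\|x\|^2/n$. □
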